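# Cover Complexity Does Not Reduce to Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk and Watkins defined the Cover complexity of a sequence of stock prices as the loss of the best semicomputable investor. They bounded it from above by a mixture of Kolmogorov complexities of horse races and asked whether the bound can be reversed. The mixture describes the largest expected capital of a randomized algorithm, so the question is whether Levin's description of the a priori semimeasure extends to stock markets. We show that it does not, and we find how badly and in which markets it fails. In Cover's game the largest gap per trial is $\ln\frac32$ for two stocks and $\ln\ln N+o(1)$ for $N$ stocks. In the long-short game the semicomputable investor can have perfect foresight on a sequence where every randomized algorithm has bounded expected capital. For a finite arbitrage-free market we prove a dichotomy. If the market is complete, the two quantities agree to within a constant. If it is incomplete, then for every computable benchmark with bounded daily losses there is a sequence on which the semicomputable investor beats the benchmark exponentially and no algorithm beats it by more than a constant factor. Finally, we show that an oracle closes the gap in Cover's game exactly when it computes a completion of Peano arithmetic.

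## 1 INTRODUCTION

The a priori semimeasure has two descriptions, which Levin showed to be equivalent [21]. It is the largest semimeasure that can be approximated from below, and it is the output distribution of a universal randomized machine. In gambling terms, any capital that can be certified from below in a sequence of horse races is also earned, in expectation, by an algorithm that tosses coins and places bets.

Vovk and Watkins [20] carried the first description over to general games and obtained predictive complexity. Their main examples were Cover complexity and long-short complexity, and they proposed to define market efficiency in these terms. They also proved that Cover complexity is at most a certain mixture of Kolmogorov complexities, obtained by splitting a market into horse races as in Cover and Ordentlich [8]. They left the opposite inequality as an open problem (see the text after Theorem 4 of [20]). Later work on predictive complexity, such as [14, 15], studied its expectations and its incompressibility properties. To our knowledge the problem has remained open.

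In Section 2 we show that the mixture is the stock-market form of Levin's second description. The problem therefore asks whether the universal investor can be assembled from algorithms.

The main contribution of this paper is a negative answer, together with a classification of the finite arbitrage-free markets in which the answer is positive. In Section 3 we show that the largest gap in Cover's game is linear in the number of trials. We find its rate exactly for two stocks and to within $o(1)$ for many stocks. In Section 4 we show that in the long-short game the gap can be as large as the rules permit. In Section 5 we prove that Levin's equivalence characterizes complete markets, and that in every incomplete market it fails even at the level of market efficiency. In Section 6 we determine which oracles close the gap, and we show that the gap is small on data carrying little information about the halting problem.

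The closest earlier results concern restricted gamblers on binary sequences. Muchnik [18] found a non-random sequence that withstands semicomputable betting on its odd bits and on its even bits. Bauwens [2] obtained linear gaps for the corresponding on-line complexities of [7]. The constant $\frac32$ also appears, for a different game, in one of his lower bounds. Barmpalias and Liu [1] treated restrictions on the side that is backed. We borrow from these papers the method of waiting until a semicomputable opponent crosses a threshold. Our two investors, however, may use the same portfolios at the same times.

Randomized gamblers against a fair coin, which is a complete market, are studied in [3, 6]. Semicomputable gamblers against imprecise forecasts are studied in [9]. We also use ideas from on-line covering [5, 11] and from the Big Match [4].

## 2 TWO UNIVERSAL INVESTORS

There are $N$ stocks, numbered $0,\dots,N-1$. A *market* is a decidable set $\Omega$ of nonzero vectors in $[0,\infty)^N$ with rational entries. Its elements, the *outcomes*, are the possible vectors of price relatives. A *portfolio* is a probability vector $\gamma\in[0,1]^N$. Learner starts with capital 1 and plays as follows:

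FOR $t=1,2,\dots$
  Learner chooses a portfolio $\gamma_t$
  Nature chooses $\omega_t\in\Omega$
  Learner's capital is multiplied by $\gamma_t\cdot\omega_t$
END FOR.

We write $\square$ for the empty sequence, $|x|$ for the length of $x\in\Omega^*$, and $\|y\|$ for the sum of the entries of a nonnegative vector. The capital of a strategy $S$ after $x$ is $W_S(x)$, and $\mathrm{Loss}_S:=-\ln W_S$. "Semicomputable" means semicomputable from below. Constants in $O(\cdot)$ never depend on $x$ or $T$.

A *capital bound* is a function $L:\Omega^*\to[0,\infty)$ such that $L(\square)\le1$ and

$$\forall x\,\exists\gamma\,\forall\omega:\quad L(x\omega)\le(\gamma\cdot\omega)L(x).$$

There is a semicomputable capital bound $\mathcal M$ that dominates every other to within a constant factor ([20], Lemma 6 and Subsection 7.7). *Cover complexity* is $\mathcal K:=-\ln\mathcal M$.

An *on-line semimeasure* is a nonnegative function $\mu$ such that $\mu(\square)=1$ and

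$$\sum_{n}\mu(n_1\dots n_Tn\mid\omega_1\dots\omega_T)\le\mu(n_1\dots n_T\mid\omega_1\dots\omega_{T-1}),$$

where $n,n_1,\dots,n_T$ are stocks. Let $M=2^{-KM}$ be the largest semicomputable one, again to within a constant factor. Put

$$\mathcal R(\omega_1\dots\omega_T):=\sum_{n_1,\dots,n_T}\omega_1[n_1]\cdots\omega_T[n_T]\,M(n_1\dots n_T\mid\omega_1\dots\omega_{T-1})\tag{1}$$

and $\mathcal K^{\rm mix}:=-\ln\mathcal R$. Inequality (15) of [20] says that $\mathcal K\le\mathcal K^{\rm mix}+O(1)$. The open problem is whether

$$\mathcal K^{\rm mix}(x)\le\mathcal K(x)+O(1).\tag{2}$$

Both complexities are unchanged, to within a constant, when we pass to a smaller market, since the functions involved can be restricted and can be extended by zero.

We will use two other descriptions of $\mathcal R$. A *randomized strategy* is a machine with a source of random bits. At each trial it either outputs a rational portfolio or computes forever, in which case its later capital is zero. Such machines correspond to Levin's machines, which may stop printing.

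A *holding process* is a function $r:\Omega^*\to[0,\infty)^N$ satisfying $\|r(x)\|\le R(x)$ for all $x$, where its *capital* $R$ is defined by

$$R(\square):=1,\qquad R(x\omega):=r(x)\cdot\omega.$$

Thus $r(x)[n]$ is the amount of money put into stock $n$ after $x$.

**Lemma 1** *The following classes of functions on $\Omega^*$ coincide:*

*(a) the sums (1) with $M$ replaced by a semicomputable on-line semimeasure;*

*(b) the expected capitals of randomized strategies;*

*(c) the capitals of semicomputable holding processes.*

*Hence $\mathcal R$ is, to within a constant factor, the largest element of each class. Moreover, every semicomputable holding process is the limit of a computable increasing sequence of rational, finitely supported holding processes.*

(For a proof, see Subsection 8.1.) In particular, $\mathcal K^{\rm mix}\le\mathrm{Loss}_S+O(1)$ for every computable strategy $S$.

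The lemma shows how the two investors differ. The investor behind $\mathcal R$ buys stocks as her computation proceeds and cannot take a purchase back. The investor behind $\mathcal M$ only makes promises about her capital, and may keep changing the portfolio that honors them.

**Remark 1** Theorems 1, 3 and 4 below use finitely many outcomes, so they remain true if real outcomes are admitted with the usual notion of computability. Indeed, surround the outcomes $\omega^0$ of a finite market by disjoint open neighborhoods. A capital bound extends to real outcomes if we treat $\omega$ near $\omega^0$ as $\omega^0$, multiply the capital by $\min_{n:\,\omega^0[n]>0}\omega[n]/\omega^0[n]$, and use the value zero elsewhere.

## 3 COVER'S GAME

In this section $\Omega$ consists of all nonzero nonnegative rational vectors, and $N\ge2$. Put $H_N:=1+\frac12+\dots+\frac1N$. Our first theorem refutes (2).

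**Theorem 1** *There is an infinite sequence of outcomes in $\{0,1\}^N$ such that, for all $T$,*

$$\mathcal K(\omega_1\dots\omega_T)=O(1),\qquad\mathcal K^{\rm mix}(\omega_1\dots\omega_T)\ge T\ln H_N.$$

The proof, in Subsection 8.2, runs the standard adversary for on-line covering after every history.

For the converse we need an algorithm for the same problem. In *on-line covering*, rational constraints $y\cdot\omega\ge m$, with $\omega\in\Omega$ and $m>0$, arrive one at a time. An algorithm maintains a vector $y\ge0$ satisfying the constraints seen so far, and may only increase its entries. It has *ratio* $\rho$ if at all times $\|y\|\le\rho\|y^*\|$ for every $y^*\ge0$ satisfying these constraints.

Ratio $O(\ln N)$ is known [5, 11]. We need the leading constant, and the exact value for $N=2$, so we give two algorithms. The first is the usual multiplicative update with a small uniform share added.

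**Algorithm 1** *Put $\epsilon:=1/\lceil\ln N\rceil$ and scale each constraint so that $\max_n\omega[n]=1$. Start from $y=(m/N,\dots,m/N)$, where $m$ comes from the first constraint. While the current constraint is violated, update all entries simultaneously by*

$$y[n]:=(1+\epsilon\omega[n])\,y[n]+\epsilon^2(y\cdot\omega)/N.$$

**Algorithm 2** *Let $N=2$ and start from $y=0$. When a constraint arrives, let $F$ be the set of nonnegative vectors satisfying all constraints so far, and put*

$$u[n]:=\min_{z\in F}\left(z[n]+\tfrac12\|z\|\right),\qquad n=0,1.$$

*Replace $y$ by the first point of $F$ on the segment from $y$ to $u$.*

**Lemma 2** *Algorithm 2 is well defined and has ratio $\rho_2:=\frac32$. For $N\ge3$, Algorithm 1 has a rational ratio $\rho_N=\ln N+2\ln\ln N+O(1)$.*

**Theorem 2** *For all $x\in\Omega^*$,*

$$\mathcal K^{\rm mix}(x)\le\mathcal K(x)+|x|\ln\rho_N+O(1).$$

These statements are proven in Subsections 8.3 and 8.4. Since $\rho_2=H_2$, Theorems 1 and 2 give

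**Corollary 1** *Let $\Delta_N(T):=\sup_{|x|=T}(\mathcal K^{\rm mix}(x)-\mathcal K(x))$. Then*

$$\Delta_2(T)=T\ln\tfrac32+O(1).$$

*As $N\to\infty$, both $\liminf_T\Delta_N(T)/T$ and $\limsup_T\Delta_N(T)/T$ equal*

$$\ln\ln N+O\!\left(\frac{\ln\ln N}{\ln N}\right).$$

## 4 LONG-SHORT GAME

The stocks in Theorem 1 can lose all their value in a day. We now show that the effect also occurs when prices move very little.

In the long-short game of [20] an outcome is a vector of returns $\omega$ with $\max_n|\omega[n]|\le A$. An action is a vector $\gamma\in\mathbb R^N$ with $\sum_n|\gamma[n]|\le a$, and the capital is multiplied by $1+\gamma\cdot\omega$. We take $a$, $A$ and the returns to be rational, with $0<aA<1$.

This game is a market in the sense of Section 2, with $2N$ stocks whose price relatives are $1\pm a\omega[n]$. For this market $\mathcal K$ is the long-short complexity. No investor gains more than a factor of $1+aA$ in a day, and an algorithm can stay in cash. Therefore

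$$\mathcal K(x)\ge-|x|\ln(1+aA),\qquad\mathcal K^{\rm mix}(x)\le O(1).$$

These two bounds can be attained together.

**Theorem 3** *If $aA\le1-2/N$, there is an infinite sequence of outcomes in $\{-A,A\}^N$ such that*

$$\mathcal K(\omega_1\dots\omega_T)=-T\ln(1+aA)+O(1),\qquad\mathcal K^{\rm mix}(\omega_1\dots\omega_T)=O(1).$$

(For a proof, see Subsection 8.5.) For example, take three stocks that each move by one per cent a day, and let $a=1$. On this sequence the universal investor of [20] earns one per cent every day, up to a constant factor overall, as if she knew tomorrow's prices. On the same sequence the expected capital of every randomized strategy is bounded.

## 5 MARKET EFFICIENCY

Following [20], a computable strategy $S$ is *efficient* for an infinite sequence if $\mathrm{Loss}_S\le\mathcal K+O(1)$ along the sequence. We call $S$ *weakly efficient* if $\mathrm{Loss}_S\le\mathcal K^{\rm mix}+O(1)$ along it. By Lemma 1, weak efficiency means that no randomized strategy beats $S$ in expectation by more than a constant factor. For horse races both notions are Martin-Löf randomness.

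A gap between the two complexities does not by itself separate the two notions, since it might occur only on sequences where both investors beat $S$. We now determine when the notions agree.

Let $\Omega$ be finite. It is *arbitrage-free* if there are state prices $\psi(\omega)>0$ such that

$$\sum_{\omega\in\Omega}\psi(\omega)\,\omega[n]=1\quad\text{for every stock }n.$$

It is *complete* if for every $\omega\in\Omega$ some stock is positive at $\omega$ and vanishes at all outcomes not proportional to $\omega$. When no two outcomes are proportional, this says that every nonnegative claim can be replicated.

Markets with short sales limited only by solvency are included: take as stocks the vertices of the polytope of attainable nonnegative payoffs of price 1. For them we recover the usual notion of completeness [12].

A strategy $S$ is *safe* if $S(x)\cdot\omega\ge c$ for some $c>0$ and all $x$ and $\omega$. The uniform portfolio is always safe. When all price relatives are positive, every strategy is safe, including the buy-and-hold market portfolio.

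**Theorem 4** *Let $\Omega$ be a finite arbitrage-free market.*

*(a) If $\Omega$ is complete, then $\mathcal K^{\rm mix}=\mathcal K+O(1)$.*

*(b) If $\Omega$ is incomplete, then for every safe computable strategy $S$ there are $\kappa>0$ and an infinite sequence all of whose prefixes $x$ satisfy*

$$\mathcal K^{\rm mix}(x)=\mathrm{Loss}_S(x)+O(1),\qquad\mathcal K(x)\le\mathrm{Loss}_S(x)-\kappa|x|+O(1).$$

This theorem is proven in Subsection 8.6. It gives an algorithmic counterpart of the second fundamental theorem of asset pricing.

**Corollary 2** *For a finite arbitrage-free market the following are equivalent:*

- *the market is complete;*
- *inequality (2) holds;*
- *inequality (2) holds with $o(|x|)$ in place of $O(1)$;*
- *efficiency and weak efficiency coincide for safe computable strategies.*

For example, the two notions differ in the long-short game with a single stock and returns $\pm A$. There the incompleteness comes only from the limit on leverage.

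## 6 THE HALTING PROBLEM

We return to the market of Section 3 and ask what non-computable help an algorithm needs in order to match $\mathcal M$. For an oracle $X$, let $\mathcal R^X$ and $\mathcal K^{{\rm mix},X}$ be defined with machines that may consult $X$. We keep $\mathcal K$ unrelativized.

An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. We use two standard facts (see [10, 13]), in which $\varphi_1,\varphi_2,\dots$ are the partial computable functions.

- An oracle of PA degree computes a member of every nonempty effectively closed subset of $\{0,1\}^\infty$.
- If $X$ computes a bounded total function $f$ such that $f(e)\ne\varphi_e(e)$ whenever the latter is defined, then $X$ has PA degree.

**Theorem 5** *If $X$ has PA degree, some deterministic $X$-computable strategy $S$ satisfies $\mathrm{Loss}_S\le\mathcal K$. Otherwise, for every $\rho\in[1,H_N)$,*

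$$\sup_x\left(\mathcal K^{{\rm mix},X}(x)-\mathcal K(x)-|x|\ln\rho\right)=\infty.$$

(For a proof, see Subsection 8.7.) For two stocks, an oracle therefore either removes the gap altogether or leaves its upper rate at $\ln\frac32$.

In the other direction, (2) nearly holds for data that say little about the halting problem $\mathbf 0'$. Let $K$ be prefix complexity, in bits, and put

$$I(x):=\max\{0,\,K(x)-K^{\mathbf 0'}(x)\}.$$

**Theorem 6** *With $S$ ranging over computable strategies with rational portfolios,*

$$\mathcal K^{\rm mix}(x)-O(1)\le\min_S\bigl(\mathrm{Loss}_S(x)+K(S)\ln2\bigr)\le\mathcal K(x)+I(x)\ln2+O\bigl(\ln(|x|+I(x)+2)\bigr).$$

The proof, in Subsection 8.8, is a busy-beaver argument of a kind familiar in algorithmic statistics [16, 19].

## 7 DISCUSSION

Outside complete markets there are two different universal investors. If an efficient market is meant to be one that no program can beat, the appropriate quantity is $\mathcal K^{\rm mix}$. A market can fail the test based on $\mathcal K$ as badly as possible and still offer nothing to any algorithm.

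By Theorem 6, the sequences in Theorems 1, 3 and 4(b) contain a linear amount of information about the halting problem. Computable stochastic models rarely produce such sequences. Indeed, for a computable measure $P$ and $|x|=T\ge1$ we have $P(x)=O(T^22^{-K(x)})$, so the expectation of $2^{I(x)}$ is $O(T^2)$. The two investors therefore differ mainly on individual sequences, which is the setting for which predictive complexity was designed.

We have not found the exact rate in Corollary 1 for any $N\ge3$, and we do not know whether it is $\ln H_N$. It would also be interesting to find the best $\kappa$ in Theorem 4 for a given market. Finally, the proof of Theorem 5 uses infinitely many outcomes, and we do not know which oracles close the gap in a fixed finite market.

## 8 PROOFS

In Subsections 8.2, 8.5 and 8.6 we let $r$ be a semicomputable holding process with capital $\mathcal R$. We write $r^1\le r^2\le\cdots$ for its approximations from Lemma 1 and $R^i$ for the capital of $r^i$. We call $i$ the *stage*.

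### 8.1 PROOF OF LEMMA 1

For $x=\omega_1\dots\omega_T$ and $\mathbf n=n_1\dots n_T$ put $w(\mathbf n):=\prod_t\omega_t[n_t]$. Given a semicomputable on-line semimeasure $\mu$, the formula

$$r(x)[n]=\sum_{\mathbf n}w(\mathbf n)\,\mu(\mathbf nn\mid x)\tag{3}$$

defines a semicomputable holding process whose capital is the sum in (a). Given a randomized strategy, let $r(x)[n]$ be the expected amount it puts into stock $n$ after $x$. This is a semicomputable holding process whose capital is the strategy's expected capital. So classes (a) and (b) are contained in (c).

Now let $r$ be any semicomputable holding process. Let $q^i$ be a computable increasing sequence of nonnegative, rational, finitely supported functions tending to $r$. Put $r^0:=0$ and, by induction on $|x|$,

$$r^i(x):=r^{i-1}(x)+\lambda\bigl(q^i(x)-r^{i-1}(x)\bigr),$$

with the largest $\lambda\in[0,1]$ for which $\|r^i(x)\|\le R^i(x)$. Then $r^{i-1}\le r^i\le q^i$ and

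$$\|r^i(x)\|=\min\{\|q^i(x)\|,R^i(x)\}.$$

Induction on $|x|$ gives $r^i(x)\to r(x)$. This proves the last assertion of the lemma.

We build $\mu$ so that after stage $i$ equation (3) holds with $r^i$ on the left. Initially $\mu(\square)=1$ and all other values are zero. At stage $i$ we treat the sequences $x$ with $r^i(x)\ne r^{i-1}(x)$ in order of length. For such an $x$, let

$$u(\mathbf n):=\mu(\mathbf n\mid\omega_1\dots\omega_{T-1})-\sum_n\mu(\mathbf nn\mid x)$$

be the probability not yet passed on. Then

$$U:=\sum_{\mathbf n}w(\mathbf n)u(\mathbf n)=R^i(x)-\|r^{i-1}(x)\|\ge\|r^i(x)-r^{i-1}(x)\|>0.$$

Add $u(\mathbf n)\,(r^i(x)[n]-r^{i-1}(x)[n])/U$ to each $\mu(\mathbf nn\mid x)$. This preserves the semimeasure inequalities and restores (3). Hence (c) is contained in (a).

Finally, we realize this $\mu$ by a machine in the usual way [7, 21]. Whenever $\mu(\mathbf nn\mid x)$ is increased, allot to it rational intervals whose total length is the increase. Take them from the part of the set allotted to $(\mathbf n\mid\omega_1\dots\omega_{T-1})$ not yet used for this $x$. The empty sequence receives $[0,1]$.

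The machine draws one uniform point of $[0,1]$. Having bought the stocks $\mathbf n$ and seen $x$, it waits until the point is found inside an interval allotted to some $(\mathbf nn\mid x)$, and then puts everything into stock $n$. Its expected capital is the sum in (a). Hence (c) is contained in (b).

### 8.2 PROOF OF THEOREM 1

Let $1_J$ be the indicator vector of a set $J$ of stocks. Given an increasing sequence of vectors $y^i\to y$ and a rational threshold $\tau>0$, the *elimination procedure* is:

$J:=\{0,\dots,N-1\}$
WHILE $J\ne\emptyset$
  announce $1_J$
  wait for a stage $i$ with $y^i\cdot1_J>\tau$
  remove from $J$ a stock $n$ with the largest $y^i[n]$
END WHILE.

A stock removed from a set of size $k$ has $y[n]>\tau/k$. Therefore

$$\text{if all $N$ stocks are removed, then }\|y\|>\tau H_N.\tag{4}$$

For every $x$, run the procedure on $r^i(x)$ with $\tau=H_N^{-|x|-1}$. Put $L(\omega_1\dots\omega_T):=1$ if every $\omega_t$ is announced by the run for $\omega_1\dots\omega_{t-1}$, and put $L:=0$ otherwise. Clearly $L$ is semicomputable. The sets announced in one run are nested and nonempty, so they have a common stock. Investing in that stock shows that $L$ is a capital bound.

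Suppose that $\mathcal R(x)\le H_N^{-|x|}$, as is the case for $x=\square$. By (4), the run for $x$ waits forever at some $J$, and so $\mathcal R(x1_J)\le H_N^{-|x|-1}$. By induction there is an infinite sequence along which $L=1$ and $\mathcal R\le H_N^{-T}$. Along it $\mathcal M$ is at least a positive constant. It is at most 1 because no price relative exceeds 1.

### 8.3 PROOF OF LEMMA 2

*Algorithm 2.* First we show that $u\in F$. Let $p,q\in F$ attain the minima defining $u[0]$ and $u[1]$, respectively. Both are nonzero. The point

$$z:=\frac{\|q\|^2p+\|p\|^2q}{\|p\|^2+\|q\|^2}$$

lies in $F$, and

$$z[0]\le p[0]+\|p\|\frac{\|p\|\,\|q\|}{\|p\|^2+\|q\|^2}\le p[0]+\tfrac12\|p\|=u[0].$$

Similarly $z[1]\le u[1]$, so $u\in F$. As $F$ shrinks, $u$ increases. It follows by induction that $y\le u$ and that $y$ never decreases.

It suffices to check the ratio just after $y$ has moved. Let $y^*\in F$. If $y^*$ were smaller than $y$ in both entries, the segment would have entered $F$ earlier. So we may assume, by symmetry, that $y[1]\le y^*[1]$. Then

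$$\|y\|\le u[0]+y^*[1]\le y^*[0]+\tfrac12\|y^*\|+y^*[1]=\tfrac32\|y^*\|.$$

*Algorithm 1.* Each loop ends, because an entry with $\omega[n]=1$ grows geometrically. Let $y^*$ satisfy the constraints seen so far. The initial vector has $\|y\|\le\|y^*\|$. An update is made only when $y\cdot\omega<y^*\cdot\omega$, and it increases $\|y\|$ by

$$\Delta\|y\|=\epsilon(1+\epsilon)\,y\cdot\omega\le\epsilon(1+\epsilon)\,y^*\cdot\omega\le2\|y^*\|.$$

Each entry receives at least the fraction $\epsilon/(2N)$ of this increase, so always $y[n]\ge\epsilon\|y\|/(2N)$. Also $\Delta\ln y[n]\ge\epsilon\omega[n]/(1+\epsilon)$, whence

$$\Delta\|y\|\le(1+\epsilon)^2\sum_ny^*[n]\,\Delta\ln y[n].$$

Suppose that $v:=\|y\|/\|y^*\|\ge1$. Sum the last inequality from the first moment at which $\|y\|\ge\|y^*\|$. At that moment $\|y\|\le3\|y^*\|$ and every entry is at least $\epsilon\|y^*\|/(2N)$. We obtain

$$v\le3+(1+\epsilon)^2\ln(2Nv/\epsilon).$$

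This gives $v=O(\ln N)$ and then, on substituting back, $v\le\ln N+2\ln\ln N+O(1)$.

### 8.4 PROOF OF THEOREM 2

For each $x$, enumerate the constraints $y\cdot\omega\ge m$ with rational $m$ satisfying $0<m<\mathcal M(x\omega)$, and feed them to the algorithm of Lemma 2. They are all satisfied by $\mathcal M(x)\gamma$ for some portfolio $\gamma$. The algorithm's vectors therefore increase to a limit $y(x)$, semicomputable uniformly in $x$, such that

$$\|y(x)\|\le\rho_N\mathcal M(x),\qquad y(x)\cdot\omega\ge\mathcal M(x\omega).\tag{5}$$

By (5), $x\mapsto\rho_N^{-|x|-1}y(x)$ is a holding process with capital at least $\rho_N^{-|x|}\mathcal M(x)$. It remains to apply Lemma 1.

### 8.5 PROOF OF THEOREM 3

Put $\sigma:=aA$. Let $\omega^*:=(A,\dots,A)$, and let $\omega^n$ have entry $A$ at $n$ and $-A$ elsewhere. Consider holdings of total value $u$ in the $2N$ stocks. Let $d[n]$ be the amount in $1+a\omega[n]$ minus the amount in $1-a\omega[n]$, and put $D:=\sum_nd[n]$. After the outcome $\omega$ these holdings are worth $u+a\,d\cdot\omega$.

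For every $x$, announce $\omega^*$ and wait for a stage $i$ with $R^i(x\omega^*)>1$. If one appears, compute $u$, $d$ and $D$ for $r^i(x)$, choose $n$ with the smallest $d[n]$, and announce $\omega^n$.

Put $L(x):=(1+\sigma)^{|x|}$ if every outcome in $x$ is announced for the history preceding it, and $L(x):=0$ otherwise. The largest permitted long position in stock $n$ gains the factor $1+\sigma$ at both $\omega^*$ and $\omega^n$. So $L$ is a semicomputable capital bound.

Suppose that $\mathcal R(x)\le1$. If the wait never ends, then $\mathcal R(x\omega^*)\le1$. Otherwise $\sigma D>1-u\ge0$ and $d[n]\le D/N$. At most $1-u$ is invested after stage $i$, so

$$\begin{aligned}\mathcal R(x\omega^n)&\le u+\sigma(2d[n]-D)+(1+\sigma)(1-u)\\&\le u-(1-2/N)(1-u)+(1+\sigma)(1-u)\\&=u+(\sigma+2/N)(1-u)\le1.\end{aligned}$$

By induction there is an infinite sequence along which $\mathcal R\le1$ and $L=(1+\sigma)^T$. The opposite bounds were noted before the theorem.

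### 8.6 PROOF OF THEOREM 4

We may take $\psi$ rational. For a function $f$ on $\Omega$ write $\langle f\rangle:=\sum_\omega\psi(\omega)f(\omega)$. The *payoff* of $y\in\mathbb R^N$ is the function $f(\omega)=y\cdot\omega$, and it satisfies $\langle f\rangle=\sum_ny[n]$. Let $v_n$ be the payoff of stock $n$ and let $V$ be the span of the $v_n$.

**Proof of (a)**

For each class of proportional outcomes choose a stock that is positive exactly on that class. The payoff of every stock is a nonnegative combination of the payoffs of the chosen stocks. Applying $\langle\cdot\rangle$ shows that the combination is convex. So every portfolio can be replaced by a portfolio of chosen stocks.

For a chosen stock $n$ put

$$y(x)[n]:=\max_{\omega:\,\omega[n]>0}\mathcal M(x\omega)/\omega[n],$$

and put $y(x)[n]:=0$ for the others. This function is semicomputable. If a portfolio $\gamma$ of chosen stocks witnesses that $\mathcal M$ is a capital bound at $x$, then $y(x)\le\mathcal M(x)\gamma$. Thus (5) holds with 1 in place of $\rho_N$, and (2) follows as in Subsection 8.4.

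**Proof of (b)**

We group the trials in pairs. For each pair we prepare two plans that give the same capital on a set $D\times D'$ of outcomes. This capital can be promised without choosing between the plans. The choice is made only after $r$ has committed its money.

*Step 1: consequences of incompleteness.* For $D\subseteq\Omega$ let $V_D$ be the span of those $v_n$ that vanish on $D$. We claim that, for some $D$, there is $h\in V\setminus V_D$ that vanishes on $D$.

Suppose not. Choose $\Omega_0\subseteq\Omega$ such that restriction to $\Omega_0$ is a bijection from $V$ to $\mathbb R^{\Omega_0}$. For $u\in\Omega_0$, the elements of $V$ vanishing on $\Omega_0\setminus\{u\}$ form a line, which must contain the payoff $w_u$ of a stock. Comparing values on $\Omega_0$, we see that every $v_n$ is a nonnegative combination of the $w_u$.

Fix $\omega\in\Omega$. A stock vanishing at $\omega$ involves only those $w_u$ that vanish at $\omega$. By assumption such stocks span a hyperplane of $V$, so exactly one $w_u$ is positive at $\omega$. This $u$ determines the vector $\omega$ up to a positive factor. Hence the market is complete, a contradiction.

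Fix such a $D$, which is necessarily nonempty. We distinguish two cases. In both, all data can be taken rational.

- If $h$ can be chosen with $\langle h\rangle=0$, put $\lambda:=0$ and $D':=\Omega$. Let $g$ be the component of $h$ orthogonal to $V_D$ for the inner product $\langle f_1f_2\rangle$.
- Otherwise no stock vanishes on $D$, since we could subtract a multiple of it from $h$. Scale $h$ so that $\langle h\rangle=1$, and put $\lambda:=1$, $D':=D$ and $g:=1_{\Omega\setminus D}$.

In both cases $\langle h\rangle=\lambda$, the function $g$ vanishes on $D$, the function $\lambda h$ vanishes on $D'$, and

$$\theta:=\max_n\langle v_n1_{\Omega\setminus D'}\rangle<1.$$

Moreover, $\langle gv_n\rangle=0$ whenever $v_n$ vanishes on $D$. After multiplying $g$ by a small positive number we therefore have $|g|\le1$ and

$$|\langle gv_n\rangle|\le(1-\theta)\langle v_n1_D\rangle\quad\text{for all }n.\tag{6}$$

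Let $c$ be the constant in the definition of safety. There is $\delta>0$ such that

$$\langle g(h-\lambda s)\rangle\ge\delta\tag{7}$$

for every portfolio payoff $s\ge c$. In the first case this holds because $\langle gh\rangle>0$. In the second case the left-hand side is a fixed positive multiple of $\langle s1_D\rangle$.

*Step 2: the two plans.* Let $x$ have even length. Let $s$ be the payoff of $S(x)$ and $s_\omega$ the payoff of $S(x\omega)$. Write $h=\sum_n\beta_nv_n$, so that $\sum_n\beta_n=\lambda$. For a small rational $\epsilon>0$ put $\nu:=2N\epsilon\max_n|\beta_n|$ and

$$\tilde s:=(1-\nu)s+\frac\nu N\sum_nv_n.$$

Define $\tilde s_\omega$ in the same way. Plan $\pm$ has the payoff

$$p^\pm:=(1\mp\epsilon\lambda)\tilde s\pm\epsilon h$$

at the first trial. At the second trial, after the outcome $\omega$, it has the payoff

$$p^\pm_\omega:=\begin{cases}(\tilde s_\omega\mp\epsilon\lambda h)/(1\mp\epsilon\lambda)&\text{if }\omega\in D,\\ \tilde s_\omega&\text{otherwise.}\end{cases}$$

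For $\epsilon\le\frac12$ and $\nu\le1$ these are payoffs of portfolios: the coefficients of the $v_n$ sum to 1, and they are nonnegative by the choice of $\nu$.

The growth of plan $\pm$ relative to $S$ is

$$G^\pm(\omega,\omega'):=\frac{p^\pm(\omega)\,p^\pm_\omega(\omega')}{s(\omega)\,s_\omega(\omega')}=1+O(\epsilon),$$

uniformly in $x$. On $D\times D'$ the numerator is $\tilde s(\omega)\tilde s_\omega(\omega')$, so $G^+=G^-$ there.

Let $\mathbb E$ denote expectation under the probability distribution that gives $(\pm,\omega,\omega')$ the weight

$$\tfrac12(1\pm g(\omega))\,\psi(\omega)s(\omega)\,\psi(\omega')s_\omega(\omega').$$

By (7),

$$\mathbb EG=\tfrac12\langle(1+g)p^+\rangle+\tfrac12\langle(1-g)p^-\rangle=1+\epsilon\langle g(h-\lambda s)\rangle\ge1+\epsilon\delta.$$

Hence $\mathbb E\ln G\ge\epsilon\delta-O(\epsilon^2)$. Fix $\epsilon$ and a rational $\kappa>0$ such that $G\ge\frac12$ and $\mathbb E\ln G\ge4\kappa$ for all $x$. Then $\xi^\pm:=\ln G^\pm-2\kappa$ satisfies $\mathbb E\xi\ge2\kappa$ and $|\xi|\le C$, where $C$ does not depend on $x$.

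*Step 3: a bounded threshold.* We will keep $\mathcal R/W_S$ below a bounded function of the sum of the $\xi$'s. The steps of this threshold shrink as it rises, as the stakes do in Blackwell and Ferguson's strategy for the Big Match [4].

Put $\Phi(z):=2/(1+e^{-\alpha z})$. Since $|\Phi''|\le\alpha\Phi'$, we have

$$\Phi(z+\xi)-\Phi(z)\ge\Phi'(z)\bigl(\xi-C(e^{\alpha C}-1)\bigr).$$

So we can fix a rational $\alpha>0$ such that, for all $x$ and $z$,

$$\mathbb E\,\Phi(z+\xi)>\Phi(z).\tag{8}$$

*Step 4: the construction.* We announce certain sequences $x$ of even length. Each receives a score $z(x)$ and the threshold $b(x):=W_S(x)\Phi(z(x))$. We begin by announcing $\square$ with score 0.

When $x$ has been announced, put

$$b^\pm(\omega,\omega'):=W_S(x\omega\omega')\,\Phi\bigl(z(x)+\xi^\pm(\omega,\omega')\bigr),$$

$$Q^\pm:=\sum_{\omega,\omega'}(1\pm g(\omega))\,\psi(\omega)\psi(\omega')\,b^\pm(\omega,\omega').$$

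By (8), $\frac12(Q^++Q^-)>b(x)$.

Announce all $x\omega\omega'$ with $(\omega,\omega')\in D\times D'$, giving them the scores $z(x)+\xi^\pm(\omega,\omega')$. These do not depend on the sign. Wait for a stage $i$ at which $R^i$ exceeds the threshold at every one of these sequences. If such a stage appears, let $y$ be the payoff of $r^i(x)$ and choose a sign for which

$$Q^\pm>b(x)\pm\langle gy\rangle.\tag{9}$$

Averaging over the signs shows that one exists. It can be found effectively because the inequality is strict. Then announce all remaining $x\omega\omega'$, with the scores given by the chosen sign.

*Claim: if $x$ is announced and $\mathcal R(x)\le b(x)$, then the same is true of some $x\omega\omega'$.*

Suppose not. Then the wait ends, a sign is chosen, and $\mathcal R(x\omega\omega')>b^\pm(\omega,\omega')$ for all $\omega,\omega'$. Let $y'$ be the payoff of $r(x)-r^i(x)$. For every $\omega$,

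$$\sum_{\omega'}\psi(\omega')b^\pm(\omega,\omega')\le\|r(x\omega)\|\le y(\omega)+y'(\omega).$$

For $\omega\in D$ the thresholds with $\omega'\in D'$ were already exceeded at stage $i$. Using $R^i$ for them and $\mathcal R$ for the others, we get the better bound

$$\begin{aligned}\sum_{\omega'}\psi(\omega')b^\pm(\omega,\omega')&\le\|r^i(x\omega)\|+\theta\|r(x\omega)-r^i(x\omega)\|\\&=(1-\theta)\|r^i(x\omega)\|+\theta\|r(x\omega)\|\\&\le y(\omega)+\theta y'(\omega).\end{aligned}$$

Multiply these bounds by $(1\pm g(\omega))\psi(\omega)$ and sum over $\omega$. Since $g$ vanishes on $D$ and $y'$ is a nonnegative combination of the $v_n$, inequality (6) gives

$$\begin{aligned}Q^\pm&\le\langle(1\pm g)y\rangle+\langle(1\pm g)y'\rangle-(1-\theta)\langle y'1_D\rangle\\&\le\langle y+y'\rangle\pm\langle gy\rangle\\&=\|r(x)\|\pm\langle gy\rangle\le b(x)\pm\langle gy\rangle.\end{aligned}$$

This contradicts (9) and proves the claim.

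*Step 5: the capital bound.* Consider the strategies that follow one of the two plans after every $x$ of even length, and follow the chosen plan whenever a sign is eventually chosen for $x$. Let $L(x)$ be the smallest capital of such a strategy after $x$.

This is a minimum of finitely many computable numbers over a set that shrinks effectively, so $L$ is semicomputable. If $S'$ attains the minimum at $x$, then

$$L(x\omega)\le W_{S'}(x\omega)=(S'(x)\cdot\omega)L(x).$$

So $L$ is a capital bound. Along an announced sequence, in each pair of trials either the sign has been chosen or the two plans give the same growth. Therefore

$$L(x)=W_S(x)\,e^{z(x)+\kappa|x|}\quad\text{for announced }x.\tag{10}$$

Since $\mathcal R(\square)=b(\square)=1$, the claim yields an infinite sequence whose prefixes $x$ of even length are announced and satisfy

$$c'\le\mathcal R(x)/W_S(x)\le\Phi(z(x))\le2.$$

Here $c'>0$ exists because $S$ is computable. As $\Phi(z)\to0$ when $z\to-\infty$, the scores are bounded below along this sequence. Together with (10), this proves both assertions for even lengths.

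For odd lengths, note that in one trial $\mathcal R$ and $L$ grow by at most a constant factor, while $W_S$ changes by a factor bounded away from 0 and $\infty$. It remains to compare $\mathcal R$ with the preceding prefix and $L$ with the following one.

### 8.7 PROOF OF THEOREM 5

The strategies form a countable product of simplices, which is a computable image of $\{0,1\}^\infty$. Those with $W_S\ge\mathcal M$ form a nonempty effectively closed set. An oracle of PA degree computes a point of its preimage, and hence such a strategy.

Conversely, suppose that the supremum in the theorem is finite for some $\rho\in[1,H_N)$. We show that $X$ has PA degree. The idea is to send instructions through the overall scale of an outcome, which affects all investors equally.

Identify positive integers $c$ with tuples $(e_1,\dots,e_{N-1})$. Say that $c$ *permits* $J$ if, for some $j\in\{0,\dots,N-1\}$, the values $\varphi_{e_1}(e_1),\dots,\varphi_{e_j}(e_j)$ are defined and $J$ consists of the stocks not among them. The sets permitted by $c$ are nested and nonempty.

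Call $x=(c_11_{J_1},\dots,c_T1_{J_T})$, $T\ge1$, *good* if $J_1$ contains all stocks and $c_{t-1}$ permits $J_t$ for $t\ge2$. Put $L(\square):=1$, $L(x):=c_1\cdots c_T$ for good $x$, and $L:=0$ elsewhere. This is a capital bound, semicomputable without the oracle. By our assumption,

$$w:=\inf_{x\text{ good}}\rho^{|x|}\,\mathcal R^X(x)/L(x)>0.$$

Since $\rho<H_N$, we can fix a good $x$, of length $T$ say, and a rational $\tau$ such that

$$\frac{\mathcal R^X(x)}{H_NL(x)}<\tau<w\rho^{-T-1}.$$

Let $x_c$ be $x$ with $c_T$ replaced by $c$. This change does not affect the ratio $\mathcal R^X/L$. Let $r$ be an $X$-semicomputable holding process with capital $\mathcal R^X$, and put $y_c:=r(x_c)/L(x_c)$. Then

$$\|y_c\|<\tau H_N,\qquad y_c\cdot1_J>\tau\ \text{ whenever $c$ permits }J.$$

Using $X$, run the elimination procedure on $y_c$ with threshold $\tau$. Let $f_j(c)$ be the $j$th stock removed, if there is one. Say that $c$ *matches up to $j$* if $f_k(c)$ and $\varphi_{e_k}(e_k)$ are defined and equal for all $k\le j$. This property is $X$-enumerable. If $c$ matches up to $j$, the remaining set is permitted, so $f_{j+1}(c)$ is defined. By (4), no $c$ matches up to $N-1$.

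We finish with a case distinction of the kind used in [13]. Let $P_j$ be the statement: for all $e_{j+1},\dots,e_{N-1}$ there are $e_1,\dots,e_j$ such that $c$ matches up to $j$. Then $P_0$ is true and $P_{N-1}$ is false. Choose $j$ such that $P_{j-1}$ is true and $P_j$ is false, and fix $e_{j+1},\dots,e_{N-1}$ refuting $P_j$.

Given $e_j$, search for $e_1,\dots,e_{j-1}$ such that $c$ matches up to $j-1$, and output $f_j(c)$. The search succeeds, the output is defined and less than $N$, and it never equals $\varphi_{e_j}(e_j)$. Hence $X$ has PA degree.

### 8.8 PROOF OF THEOREM 6

For the first inequality, apply Lemma 1 to the randomized strategy that reads a prefix-free description of a strategy from its random bits and then follows that strategy.

For the second, fix an enumeration of all true inequalities $\mathcal M(x')>q$ with rational $q$. Let $B(k)$ be the longest running time of a halting program of length at most $k$, or 0 if there is none. Then $K(B(k))\le k+O(1)$.

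Some strategy has capital at least $\mathcal M$ everywhere. By continuity, the first $B(k)$ inequalities are also satisfied, with $W_S$ in place of $\mathcal M$, by a strategy $S$ that has rational portfolios and is uniform outside a finite set of histories. Let $S_k$ be the first such strategy found by exhaustive search. Then $K(S_k)\le k+O(1)$.

Let $x=\omega_1\dots\omega_T$ and $\Pi:=\prod_t\max_n\omega_t[n]$. Choose the integer $j$ with

$$2^j\Pi<\mathcal M(x)\le2^{j+1}\Pi.$$

We have $\mathcal M(x)\le\Pi$, and the uniform portfolio earns at least $N^{-T}\Pi$. So $|j|=O(T+1)$. Let $i$ be the position of the inequality $\mathcal M(x)>2^j\Pi$ in the enumeration, and let $k$ be least with $B(k)\ge i$. Then

$$\mathrm{Loss}_{S_k}(x)+K(S_k)\ln2\le\mathcal K(x)+k\ln2+O(1).$$

It remains to bound $k$. From $x$ and $j$ we can compute $i$, which exceeds $B(k-1)$. Given also $k$, we can therefore compute the first binary string $z$ of length $k$ with $K(z)\ge k$. Symmetry of information [17] states that $K(x,z)=K(z)+K(x\mid z,K(z))+O(1)$. Hence

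$$K(x\mid z,K(z))\le K(x)-k+O(\ln(T+k+2)).$$

With the oracle $\mathbf 0'$, both $z$ and $K(z)$ are computable from $k$, so the same bound holds for $K^{\mathbf 0'}(x)$. Thus $k\le I(x)+O(\ln(T+k+2))$, which implies

$$k\le I(x)+O\bigl(\ln(T+I(x)+2)\bigr).$$
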